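# A Short Semi-Local Convergence Proof for the Newton–Hermitian and Skew-Hermitian Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, George, Godavarma and Magreñán used a majorizing sequence and recurrent functions to prove a semi-local convergence theorem for the Newton–HSS method. We give a short, self-contained proof that needs neither tool. Suppose that $\|F'(x_0)^{-1}\|\le\gamma$, that $\|F(x_0)\|\le\delta$, and that the forcing terms lie in $(0,\eta]$ with $\eta<1$. Suppose also that, on a ball about $x_0$ of radius greater than $2\gamma\delta$, the Jacobian is positive definite with Lipschitz constant $L$ and center-Lipschitz constant $L_0$. We show that the method converges to a zero of $F$ whenever $\gamma^2\delta\,(4L_0+(1+\eta)^2L)<2(1-\eta)$. After one step, the residual is smaller than at any point of the sphere $\|x-x_0\|=2\gamma\delta$. It does not increase along later steps, so the iterates cannot cross that sphere. The theorem of the above authors, and their corrected form of the Guo–Duff theorem, each follow in a few lines.

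**Keywords:** Newton–HSS method; inexact Newton method; semi-local convergence; center-Lipschitz condition

## 1. Introduction

Discretized convection–diffusion problems, among many other models, lead to large systems

$$F(x)=0, \tag{1}$$

where $F:\Omega\subset\mathbb C^n\to\mathbb C^n$ is continuously differentiable and $F'(x)$ is positive definite but not Hermitian. We write $F'(x)=H(x)+S(x)$, with

$$H(x)=\tfrac12\big(F'(x)+F'(x)^*\big),\qquad S(x)=\tfrac12\big(F'(x)-F'(x)^*\big).$$

Positive definiteness of $F'(x)$ means that of $H(x)$.

An inexact Newton method [1] for (1) sets $x_{k+1}=x_k+d_k$, where the step only has to satisfy

$$\|F(x_k)+F'(x_k)d_k\|\le\eta_k\|F(x_k)\|. \tag{2}$$

The Newton–HSS method of Bai and Guo [2] finds such a step by the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [3].

**Algorithm NHSS**

- *Step 1:* Choose $x_0$, $\alpha>0$ and forcing terms $\eta_k\in(0,1)$. Set $k=0$.
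- *Step 2:* Put $H_k=H(x_k)$, $S_k=S(x_k)$ and $d_{k,0}=0$. For $l=0,1,\dots$, solve
$$
\begin{aligned}
(\alpha I+H_k)d_{k,l+1/2}&=(\alpha I-S_k)d_{k,l}-F(x_k),\\
(\alpha I+S_k)d_{k,l+1}&=(\alpha I-H_k)d_{k,l+1/2}-F(x_k),
\end{aligned}
\tag{3}
$$
until an index $\ell_k$ is reached with $\|F(x_k)+F'(x_k)d_{k,\ell_k}\|<\eta_k\|F(x_k)\|$.
- *Step 3:* Set $d_k=d_{k,\ell_k}$ and $x_{k+1}=x_k+d_k$. Increase $k$ by one and return to Step 2.

If $F(x_k)=0$, we skip Step 2 and take $d_k=0$. Thus (2) holds at every step. An outer stopping tolerance would only truncate the sequence.

Guo and Duff [4] gave a Kantorovich-type analysis of NHSS. Their criterion was corrected in [5] and in [6, Theorem 1]. The main result of Argyros, George, Godavarma and Magreñán [6, Theorem 2] extends the corrected criterion by means of a center-Lipschitz constant. Its proof bounds a scalar majorizing sequence through a family of recurrent functions, and then compares the iterates with that sequence by following [4]. Related analyses of inexact Newton methods appear in [7–9]. In particular, Ferreira and Svaiter [9] treat a preconditioned form of (2) using a majorant function and a two-parameter family of regions.

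The proof given here differs in three ways.

(i) There is no majorizing sequence or majorant function. The iterates are located by a lower bound for $\|F\|$ on one sphere.

(ii) All estimates take place on one fixed ball, so a single bound for $\|F'(x)^{-1}\|$ serves for all later steps.

(iii) The argument leads to one criterion, linear in $\delta$, which follows from the criterion of either theorem in [6]. The auxiliary hypotheses in [6] on the HSS iteration matrix and the number of inner steps are not needed.

The individual ingredients are known. Lemma 1 below is the HSS convergence theorem of [3]. Following a Newton step up to its first exit from a set is a standard device, used for example in Deuflhard's residual-oriented theorems [10], where a level set of $\|F\|$ is assumed to lie in the domain. Residual estimates like Lemma 2(iii) occur in [10,11]. A lower bound like Lemma 2(ii) occurs in [9, Corollary 3.5], where it serves to locate the limit. Our contribution is to use this lower bound to confine the iteration itself, which removes the scalar analysis of [6].

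Section 2 contains the convergence proof. Section 3 deduces the two theorems of [6]. Section 4 compares the criteria on examples, and Section 5 concludes.

## 2. Semi-Local Convergence Analysis

Throughout, $\|\cdot\|$ is a norm on $\mathbb C^n$ together with its induced matrix norm. The open and closed balls are $U(x_0,r)$ and $\bar U(x_0,r)$.

We use the conditions $(\mathcal A)$ of [6], omitting their bound on $\|H(x_0)\|$ and $\|S(x_0)\|$. Let $F'$ be continuous and positive definite on an open set $\Omega_0\subset\Omega$ containing $U(x_0,r)$, and assume:

$(\mathcal A_1)$ There are $\gamma,\delta>0$ with $\|F'(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$.

$(\mathcal A_2)$ There are $L_h,L_s\ge0$ such that, for all $x,y\in U(x_0,r)$,
$$\|H(x)-H(y)\|\le L_h\|x-y\|,\qquad \|S(x)-S(y)\|\le L_s\|x-y\|.$$

Put $L=L_h+L_s$. For $x,y\in U(x_0,r)$ we then have

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad \|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|. \tag{4}$$

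Here $L_0\ge0$ is any constant for which the second inequality holds; $L_0=L$ is always allowed. We assume $\eta:=\sup_k\eta_k<1$, and define

$$c=2\gamma\delta,\qquad B=\bar U(x_0,c),\qquad \lambda=1-2\gamma^2L_0\delta,\qquad \kappa=\eta+\tfrac12(1+\eta)^2\gamma^2L\delta. \tag{5}$$

We first recall why the inner loop stops.

**Lemma 1** ([3]). *If $F'(x_k)$ is positive definite and $F(x_k)\ne0$, then Step 2 is well defined and terminates.*

**Proof.** Write $J=F'(x_k)$, $H=H_k$ and $S=S_k$. The matrices $J$, $\alpha I+H$ and $\alpha I+S$ have positive definite Hermitian parts, so they are invertible. Let $\sigma<1$ be the largest value of $|\alpha-\nu|/(\alpha+\nu)$ over the eigenvalues $\nu$ of $H$. The errors $e_l=d_{k,l}+J^{-1}F(x_k)$ satisfy (3) with the terms $F(x_k)$ removed. Hence, in the Euclidean norm,

$$\|(\alpha I+S)e_{l+1}\|_2=\|(\alpha I-H)e_{l+1/2}\|_2\le\sigma\|(\alpha I+H)e_{l+1/2}\|_2=\sigma\|(\alpha I-S)e_l\|_2 .$$

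Since $S^*=-S$, the last term equals $\sigma\|(\alpha I+S)e_l\|_2$. Therefore $F(x_k)+Jd_{k,l}=Je_l\to0$. $\square$

Next we collect three direct consequences of (4).

**Lemma 2.** *Suppose that conditions $(\mathcal A)$ hold with $r>c$.*

*(i) If $x\in B$, then $\lambda\|v\|\le\gamma\|F'(x)v\|$ for every $v\in\mathbb C^n$.*

*(ii) If $\|x-x_0\|=c$, then $\|F(x)\|\ge\lambda\delta$.*

*(iii) If $t\in[0,1]$, $x\in B$, $x+td\in B$ and $\|F(x)+F'(x)d\|\le\eta\|F(x)\|$, then*
$$\|F(x+td)\|\le(1-t+t\eta)\|F(x)\|+\tfrac L2t^2\|d\|^2 .$$

**Proof.** (i) We have $\gamma\|F'(x)v\|\ge\gamma\|F'(x_0)v\|-\gamma L_0c\|v\|\ge\lambda\|v\|$.

(ii) Integrating the second inequality of (4) along $[x_0,x]$ gives
$$\|F(x)\|\ge\|F'(x_0)(x-x_0)\|-\|F(x_0)\|-\tfrac{L_0}2c^2\ge2\delta-\delta-2\gamma^2L_0\delta^2=\lambda\delta .$$

(iii) Integrating the first inequality of (4) along $[x,x+td]\subset B$ gives
$$F(x+td)=(1-t)F(x)+t\big(F(x)+F'(x)d\big)+R,\qquad \|R\|\le\tfrac L2t^2\|d\|^2.\qquad\square$$

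The residual after the first step will be at most $\kappa\delta$, while on the boundary of $B$ it is at least $\lambda\delta$. Our criterion compares these two numbers.

**Theorem 1.** *Suppose that conditions $(\mathcal A)$ hold with $r>2\gamma\delta$, and that*

$$\kappa<\lambda,\qquad\text{that is,}\qquad \gamma^2\delta\big(4L_0+(1+\eta)^2L\big)<2(1-\eta). \tag{6}$$

*Then the sequence $\{x_k\}$ generated by Algorithm NHSS is well defined, remains in $B$, and converges to a point $x_*\in B$ with $F(x_*)=0$. Moreover, with $\omega=\kappa/\lambda<1$,*

$$\|F(x_k)\|\le\omega^k\lambda\delta\qquad(k\ge1). \tag{7}$$

**Proof.** Note that $0<\lambda\le1$ and $\eta\le\omega$. Write $f_k=\|F(x_k)\|$. Whenever $x_k\in B$, the step $d_k$ exists by Lemma 1, and (2) gives $\|F'(x_k)d_k\|\le(1+\eta)f_k$. We prove by induction on $k\ge1$ that $x_k\in B$ and that (7) holds.

By $(\mathcal A_1)$, $\|d_0\|\le(1+\eta)\gamma\delta<c$, so $x_1\in B$. Lemma 2(iii) with $t=1$ gives $f_1\le\kappa\delta=\omega\lambda\delta$.

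Now suppose that $k\ge1$, $x_k\in B$ and $f_k\le\omega^k\lambda\delta$. In particular, $f_k<\lambda\delta$. By Lemma 2(i),

$$\|d_k\|\le\frac{(1+\eta)\gamma}{\lambda}f_k,\qquad\text{and hence}\qquad \frac L2\|d_k\|^2\le\frac{\kappa-\eta}{\lambda}f_k\le(\omega-\eta)f_k. \tag{8}$$

Let $t$ be the largest number in $[0,1]$ such that $x_k+td_k\in B$. Lemma 2(iii), (8) and $t^2\le t$ give

$$\|F(x_k+td_k)\|\le(1-t+t\omega)f_k<\lambda\delta. \tag{9}$$

By Lemma 2(ii), the point $x_k+td_k$ is not on the boundary of $B$. The maximality of $t$ therefore forces $t=1$. Thus $x_{k+1}\in B$, and (9) gives $f_{k+1}\le\omega f_k$. This completes the induction.

By (7) and (8), $\sum_k\|d_k\|<\infty$. So $\{x_k\}$ converges to some $x_*\in B$, and $F(x_*)=0$ by (7) and continuity. $\square$

**Remark 1.** (a) Once the steps exist, the proof uses only (2), $(\mathcal A_1)$ and (4). It therefore applies to any choice of steps satisfying (2), including exact solves ($\eta_k=0$) and steps obtained with additional inner iterations. It also holds verbatim in $\mathbb R^n$.

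(b) The proof of Lemma 2(i) applies equally to the average of $F'$ over a segment in $B$. This gives $\lambda\|x-y\|\le\gamma\|F(x)-F(y)\|$ for $x,y\in B$. Hence $x_*$ is the only zero of $F$ in $B$, and $\|x_k-x_*\|\le\gamma\delta\,\omega^k$ for $k\ge1$.

## 3. Semi-Local Convergence Analysis II: The Earlier Criteria

We now recall the parameters of [6]. As there, let $L_0,L>0$, and put $\mu=L/L_0$ and $p=\tfrac12(1+\eta)\gamma L$. Let $q$ be the positive root of $\gamma L_0t^2+pt-p$. This polynomial is negative at $0$ and positive at $1$, so $0<q<1$. Set

$$\xi=\frac\mu2\min\left\{\frac{2(q-\eta)}{(1+\eta)\mu+2q},\ \frac{(1+\eta)q-\eta-q^2}{(1+\eta)q-\eta}\right\}. \tag{10}$$

The majorizing sequence of [6] is given by $s_0=0$, $s_1=c$ and

$$s_{k+1}=s_k+\frac{p(s_k-s_{k-1})+\eta(1-\gamma L_0s_{k-1})}{1-\gamma L_0s_k}\,(s_k-s_{k-1}).$$

Its least upper bound is denoted by $s^*$. It enters below only because [6] states the radius $r$ in terms of it. The following result contains the main theorem of [6].

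**Theorem 2.** *Suppose that $\gamma^2L\delta\le\xi$, and that conditions $(\mathcal A)$ hold with some $r\ge s_2$, for instance with any $r\ge s^*$. Then the sequence generated by Algorithm NHSS is well defined and converges to a zero of $F$. All conclusions of Theorem 1 hold, with $\omega\le q$.*

**Proof.** Use the first entry of the minimum in (10). Since $L=\mu L_0$, it gives $\gamma^2L_0\delta\,\big((1+\eta)\mu+2q\big)\le q-\eta$, that is,

$$\eta+(1+\eta)\gamma^2L\delta\le q\lambda .$$

The left side is positive and at least $\kappa$. Thus $\lambda>0$ and $\kappa\le q\lambda<\lambda$. Also $r\ge s_2=c+(pc+\eta)c/\lambda>c$. Theorem 1 applies. $\square$

**Remark 2.** Theorem 2 of [6] takes $r=\max\{r_1,s^*\}$ for an auxiliary radius $r_1$, so its hypotheses imply those above. (The radius is printed there with $t^*$, while the accompanying text defines $s^*$. The symbol $t^*$ is later used for a number that is at least $s^*$, so both readings are covered.) That theorem also assumes:

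- that $\eta\le\sqrt{\mu/(\mu+2)}$;
- that the HSS iteration matrix at $x_0$ has norm less than one;
- a lower bound on $\liminf_k\ell_k$.

We have used none of these assumptions, and the value of $r_1$ plays no role.

The corrected Guo–Duff theorem [6, Theorem 1] follows in the same way. Put

$$\bar g_3(\eta)=\frac{(1-\eta)^2}{2(2+\eta+2\eta^2-\eta^3)},\qquad a=\frac{\gamma L(1+\eta)}{1+2\gamma^2\delta L\eta},\qquad b=1-\eta,\qquad r_2=\frac{b-\sqrt{b^2-2ac}}{a}.$$

The inequality $\gamma^2L\delta\le\bar g_3(\eta)$ is a rearrangement of $b^2\ge2ac$, so it makes $r_2$ real.

**Theorem 3.** *Suppose that $\gamma^2L\delta\le\bar g_3(\eta)$, and that conditions $(\mathcal A)$ hold with some $r\ge r_2$. Then the conclusions of Theorem 1 hold with $L_0=L$.*

**Proof.** We have $\gamma^2L\delta\le\bar g_3(\eta)\le(1-\eta)/4$ and $4+(1+\eta)^2<8$, which together give (6). Moreover,
$$r_2=\frac{2c}{b+\sqrt{b^2-2ac}}>\frac cb\ge c.$$
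Theorem 1 applies. $\square$

## 4. Special Cases and Numerical Examples

**Example 1.** For $L_0=L$, criterion (6) becomes

$$\gamma^2L\delta<g(\eta):=\frac{2(1-\eta)}{4+(1+\eta)^2}.$$

The table compares the three bounds on $\gamma^2L\delta$. The first row is the case of exact solves.

| $\eta$ | $\bar g_3(\eta)$ | $\xi$ | $g(\eta)$ |
|---|---|---|---|
| $0$ | $0.2500$ | $0.2500$ | $0.4000$ |
| $0.5$ | $0.0435$ | $0.0261$ | $0.1600$ |
| $0.9$ | $0.0013$ | not applicable | $0.0263$ |

As $\eta\to1$, the function $g$ vanishes to first order and $\bar g_3$ to second order. Criterion (6) is not optimal: at $\eta=0$ it gives $2/5$, whereas Kantorovich's theorem for the exact Newton method allows $1/2$.

**Example 2.** Following [6, Example 2], take $F(x)=x^3-0.8$ on the real interval $(0.8,1.2)$, with $x_0=1$. Then

$$\gamma=\tfrac13,\qquad \delta=0.2,\qquad L=7.2,\qquad L_0=6.6,\qquad \gamma^2L\delta=0.16,\qquad c=\tfrac2{15}<r=0.2 .$$

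The value $\eta=0.16$ is treated in [6]; we take $\eta=1/2$. Then $\bar g_3(\eta)=1/23$. Also $0.5<q<0.6$, so $\xi<(q-\eta)/(1+\eta)<1/15$. Both earlier criteria therefore fail. On the other hand, $\kappa=51/75<53/75=\lambda$, so Theorem 1 gives convergence.

## 5. Conclusions

Under conditions $(\mathcal A)$ on a ball of radius greater than $2\gamma\delta$, and under criterion (6), the convergence of NHSS rests on two facts:

(a) The first step brings the residual below $\lambda\delta$, which is a lower bound for the residual on the sphere $\|x-x_0\|=2\gamma\delta$.

(b) Inside that sphere and below that level, the residual does not increase along a step, and each full step multiplies it by at most $\kappa/\lambda$.

These facts give both convergence theorems of [6], with fewer hypotheses and with the iterates confined to a smaller ball.
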